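\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{ntheorem}
\theoremseparator{.}
\newtheorem{theorem}{Theorem}
\theorembodyfont{\upshape}
\newtheorem{remark}{Remark}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Hm}{\boldsymbol{\mathsf{H}}}
\newcommand{\Gm}{\boldsymbol{\mathsf{G}}}
\newcommand{\Id}{\boldsymbol{\mathsf{I}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\rmax}{r_{\mathsf{max}}}
\newcommand{\rmin}{r_{\mathsf{min}}}
\newcommand{\Cepi}{\underline{C}_{\mathsf{EPI}}}

\title{A Short Proof of the Packing-Efficiency Gap for Invertible Amplitude-Constrained MIMO Channels}
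\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real multiple-input multiple-output channel with white Gaussian noise is considered, whose input lies in a convex compact set of positive volume that contains the origin. For an invertible $n\times n$ channel matrix, a theorem of Dytso, Goldenbaum, Shamai, and Poor states that the capacity exceeds the entropy power lower bound by at most $\log\rho+\frac12\log(\pi n)$ bits, where $\rho$ is the packing efficiency. This note gives a short, self-contained proof from one auxiliary density and Stirling's formula. The proof attains the stated constant in every dimension, which the original argument narrowly misses. For an arbitrary nonzero channel matrix, an elementary argument shows that the pre-log, measured against the minimum radius of the input set, equals the rank if and only if the logarithms of that radius and of the peak received amplitude are asymptotically equal.
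\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of a Gaussian multiple-input multiple-output (MIMO) channel is given by waterfilling \cite{telatar}. No comparable formula is available under an \emph{amplitude constraint}. Smith \cite{smith} proved that the optimal scalar input has finitely many mass points. For a norm constraint and an identity channel matrix, the optimal input amplitude was shown to be discrete in \cite{shamai,rassouli}. Since these results do not give the capacity explicitly, much attention has gone to bounds.

McKellips \cite{mckellips} found a scalar upper bound that is tight at high amplitudes, and the authors of \cite{thangaraj} extended it to balls in any dimension by duality. General input sets and channel matrices were treated by Dytso, Goldenbaum, Shamai, and Poor \cite{dgsp}.\footnote{An extended version is \cite{dgps}. All theorem numbers and comments here refer to the arXiv text of \cite{dgsp}.} Their main result \cite[Th.\,8]{dgsp} bounds the gap between the capacity and the lower bound given by the entropy power inequality (EPI), for invertible channel matrices and at all amplitudes. They also studied the pre-log for general matrices \cite[Th.\,11]{dgsp}. Later, the authors of \cite{favano} used intrinsic volumes and large deviations to obtain an upper bound whose gap vanishes at high amplitudes, for convex input sets and invertible matrices.

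The proof of \cite[Th.\,8]{dgsp} starts from a maximum entropy lemma for moments of arbitrary order $p$, optimizes the input through an extreme-point theorem, sets $p=2$, and finally estimates the volume of the unit ball. That last estimate uses Stirling's formula in the wrong direction, and $p=2$ cannot give the stated constant (see Remark~\ref{rem:p2}). In this note, we prove the theorem exactly as stated by a direct computation.

\subsection{Contributions and Paper Outline}

Section~\ref{sec:problem} fixes the model and recalls the two textbook inequalities that we need. Section~\ref{sec:bounds} shows that, up to a factor $\sqrt{\pi n}$, the output occupies no more volume than a ball whose squared radius is the peak received power plus $n+2$. In Section~\ref{sec:invertible}, this gives the gap theorem for invertible matrices in three lines (Theorem~\ref{thm:gap}), because a ball of squared radius $n+2$ has the same second moment as the noise. We need no extreme-point argument and no formula for the volume of a ball.

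The idea of bounding the output entropy by a moment is taken from \cite{dgsp}, and the auxiliary density is a standard maximum entropy density (see, e.g., \cite{lyz}). Our contribution is the choice of the fourth moment, together with the role of the number $n+2$.

Section~\ref{sec:arbitrary} treats the pre-log without the duality bound, the precoding lemma, or the EPI, all of which are used in \cite{dgsp}. The statement of \cite[Th.\,11]{dgsp} is false without conditions on the rank and on the growth of the input set, so we prove a corrected version with the exact growth condition (Theorem~\ref{thm:prelog}). The results of \cite{dgsp} on discrete constellations are not considered. Section~\ref{sec:conclusion} closes the note.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $h(\cdot)$ for differential entropy, and $\log$ for the binary logarithm. The closed ball of radius $s$ around the origin is $\mathcal{B}_{\mathbf 0}(s)$. Its volume in $\R^n$ is $V_n(s)=V_n(1)s^n$, with $V_0\equiv1$. For a compact set $\mathcal S$ containing the origin,
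\[
\rmax(\mathcal S)\coloneqq\max_{\x\in\mathcal S}\|\x\|\;,\qquad
\rmin(\mathcal S)\coloneqq\max\{s\ge0:\mathcal{B}_{\mathbf 0}(s)\subseteq\mathcal S\}\;.
\]

\section{Problem Statement}\label{sec:problem}

Let $\Hm\in\R^{n_r\times n_t}$ be fixed and let
\[
\Y=\Hm\X+\Z\;,
\]
where $\Z\sim\mathcal N(\mathbf 0,\Id_{n_r})$ is independent of $\X$. As in \cite{dgsp}, the input takes values in a convex compact set $\cX\subset\R^{n_t}$ that contains the origin. The capacity is
\begin{equation}\label{eq:cap}
C(\cX,\Hm)\coloneqq\sup_{\X\in\cX}I(\X;\Y)=\sup_{\X\in\cX}h(\Y)-\frac{n_r}{2}\log(2\pi\eu)\;.
\end{equation}
Throughout, $R\coloneqq\rmax(\Hm\cX)$ denotes the peak received amplitude.

Our first tool is the nonnegativity of relative entropy \cite[Ch.\,8]{cover}. If $\U\in\R^n$ has finite differential entropy and $q$ is any probability density, then
\begin{equation}\label{eq:gibbs}
h(\U)\le-\E[\log q(\U)]\;.
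\end{equation}
For a Gaussian $q$, this gives the familiar bound
\begin{equation}\label{eq:gauss}
h(\U)\le\frac n2\log\Bigl(\frac{2\pi\eu}{n}\,\E\|\U\|^2\Bigr)\;.
\end{equation}
Our second tool is Stirling's formula with remainder \cite[Eq.\,5.6.1]{dlmf}: for every real $m>0$,
\begin{equation}\label{eq:stirling}
\sqrt{2\pi m}<\Gamma(m+1)\Bigl(\frac{\eu}{m}\Bigr)^m<\sqrt{2\pi m}\;\eu^{\frac1{12m}}\;.
\end{equation}

\section{Upper and Lower Bounds on the Capacity}\label{sec:bounds}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}\emph{(Fourth Moment Upper Bound)}
Let $n\coloneqq n_r$ and $r\coloneqq\sqrt{R^2+n+2}$. Then,
\[
C(\cX,\Hm)\le\log\frac{\sqrt{\pi n}\;V_n(r)}{(2\pi\eu)^{n/2}}\;.
\]
\end{theorem}
\begin{IEEEproof}
For fixed $\y\in\Hm\cX$, we have $\|\y+\Z\|^2=\|\y\|^2+2\y^T\Z+\|\Z\|^2$. The last two terms are uncorrelated and have variances $4\|\y\|^2$ and $2n$. Hence,
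\[
\E\|\y+\Z\|^4=(\|\y\|^2+n)^2+4\|\y\|^2+2n\le(\|\y\|^2+n+2)^2\le r^4\;,
\]
so that $\E\|\Y\|^4\le r^4$ for every admissible input.

Now, let $m\coloneqq n/4$ and $q(\y)\coloneqq c^{-1}\eu^{-m\|\y\|^4/r^4}$. Polar coordinates and the substitution $t=mu^4$ give the normalizing constant
\[
c=V_n(r)\int_0^\infty\eu^{-mu^4}\,nu^{n-1}\,\mathrm du=V_n(r)\,\frac{\Gamma(m+1)}{m^m}\;.
\]
Therefore,
\[
2^{h(\Y)}\stackrel{a)}{\le}c\,\eu^{m}
\stackrel{b)}{\le}\sqrt{\frac{\pi n}{2}}\;\eu^{\frac1{3n}}\,V_n(r)
\stackrel{c)}{\le}\sqrt{\pi n}\;V_n(r)\;,
\]
where $a)$ is \eqref{eq:gibbs} combined with $\E\|\Y\|^4\le r^4$, $b)$ is \eqref{eq:stirling}, and $c)$ holds because $\eu^{1/3}<\sqrt2$. Inserting this into \eqref{eq:cap} proves the claim.
\end{IEEEproof}

\subsection{Lower Bound}

For invertible $\Hm\in\R^{n\times n}$, the benchmark of \cite{dgsp} is
\begin{equation}\label{eq:epi}
\Cepi(\cX,\Hm)\coloneqq\frac n2\log\biggl(1+\frac{\Vol(\Hm\cX)^{2/n}}{2\pi\eu}\biggr)\;,
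\end{equation}
where $\Vol(\Hm\cX)=|\det\Hm|\,\Vol(\cX)$. This rate is achievable: apply the EPI \cite[Th.\,17.7.3]{cover}, namely $2^{\frac2nh(\U+\Z)}\ge2^{\frac2nh(\U)}+2^{\frac2nh(\Z)}$, to $\U=\Hm\X$ with $\X$ uniform on $\cX$. The proofs below use only the expression \eqref{eq:epi}, not the EPI.

\section{Invertible Channel Matrices}\label{sec:invertible}

The following is \cite[Th.\,8]{dgsp}. We assume $\Vol(\cX)>0$, since otherwise $\rho$ is infinite or undefined and there is nothing to prove.

\begin{theorem}\label{thm:gap}\emph{(Gap to the Capacity)}
Let $\Hm\in\R^{n\times n}$ be invertible, let $\Vol(\cX)>0$, and let $\rho\coloneqq V_n(R)/\Vol(\Hm\cX)$ be the packing efficiency. Then,
\[
C(\cX,\Hm)-\Cepi(\cX,\Hm)\le\log\rho+\frac12\log(\pi n)=\frac n2\log\Bigl((\pi n)^{\frac1n}\rho^{\frac2n}\Bigr)\;.
\]
\end{theorem}
\begin{IEEEproof}
With $r$ as in Theorem~\ref{thm:upper}, we have
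\begin{align*}
V_n(r)^{2/n}&\stackrel{a)}{=}V_n(R)^{2/n}+V_n\bigl(\sqrt{n+2}\bigr)^{2/n}\\
&\stackrel{b)}{\le}\rho^{2/n}\,\Vol(\Hm\cX)^{2/n}+2\pi\eu\\
&\stackrel{c)}{\le}\rho^{2/n}\bigl(\Vol(\Hm\cX)^{2/n}+2\pi\eu\bigr)\;.
\end{align*}
Here, $a)$ holds because $V_n(s)^{2/n}$ is proportional to $s^2$. For $b)$, let $\U$ be uniform on the ball of radius $s=\sqrt{n+2}$. Then $\E\|\U\|^2=\frac{n}{n+2}s^2=n$ and $h(\U)=\log V_n(s)$, so \eqref{eq:gauss} reads $V_n(s)^{2/n}\le2\pi\eu$. Finally, $c)$ holds because $\Hm\cX\subseteq\mathcal B_{\mathbf 0}(R)$ implies $\rho\ge1$. Substituting into Theorem~\ref{thm:upper} completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:p2}
The second moment does not suffice. It yields the upper bound $\frac n2\log(1+R^2/n)$, which is the one used in \cite{dgsp}. For $\Hm=\Id_n$ and $\cX=\mathcal B_{\mathbf 0}(R)$, we have $\rho=1$, and the distance of this bound from $\Cepi$ tends, as $R\to\infty$, to
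\[
\log\biggl(\Gamma\Bigl(\frac n2+1\Bigr)\Bigl(\frac{2\eu}{n}\Bigr)^{n/2}\biggr)\;.
\]
By the left side of \eqref{eq:stirling}, this exceeds $\frac12\log(\pi n)$ for every $n$. For $n=2$, the two values are about $1.44$ and $1.33$ bits. The fourth moment halves the argument of the gamma function, and the resulting factor $\sqrt2$ absorbs Stirling's remainder.
\end{remark}

\begin{remark}
The proof gives slightly more. Omitting step $c)$ in Theorem~\ref{thm:upper} replaces $\pi n$ by $\frac{\pi n}{2}\eu^{2/(3n)}$, which saves almost half a bit for large $n$. Also, the bound of Theorem~\ref{thm:upper} is no smaller than the $p=4$ term in the moment bound $\bar C_{\mathsf M}$ of \cite[Th.\,1]{dgsp}. Thus, Theorem~\ref{thm:gap} also holds with $\bar C_{\mathsf M}$ in place of $C$.
\end{remark}

\section{Arbitrary Channel Matrices}\label{sec:arbitrary}

For the pre-log, constants do not matter. It is enough to place a ball around $\Hm\cX$ and a cone inside it.

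\begin{theorem}\label{thm:prelog}\emph{(Pre-Log)}
Let $\Hm\in\R^{n_r\times n_t}$ be fixed and of rank $k\ge1$. Along any sequence of convex compact input sets with $\rmin(\cX)\to\infty$,
\begin{equation}\label{eq:prelog}
\frac{C(\cX,\Hm)}{\log\Bigl(1+\frac{2\rmin(\cX)}{\sqrt{2\pi\eu}}\Bigr)}\to k
\qquad\text{if and only if}\qquad
\theta\coloneqq\frac{\log\rmax(\Hm\cX)}{\log\rmin(\cX)}\to1\;.
\end{equation}
In particular, the limit is $\min(n_r,n_t)$ whenever $\Hm$ has full rank and $\rmax(\cX)/\rmin(\cX)$ stays bounded.
\end{theorem}
\begin{IEEEproof}
Write $a\coloneqq\rmin(\cX)$ and let $\sigma$ be the smallest positive singular value of $\Hm$. The component of $\Y$ orthogonal to the range $\mathcal L$ of $\Hm$ is independent noise. We may therefore discard it and work in $\mathcal L\cong\R^k$. We claim that
\begin{equation}\label{eq:sandwich}
\log\frac{R\,V_{k-1}(\sigma a)}{k\,(2\pi\eu)^{k/2}}\le C(\cX,\Hm)\le\frac k2\log\Bigl(1+\frac{R^2}{k}\Bigr)\;.
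\end{equation}

The upper bound is \eqref{eq:gauss}. For the lower bound, pick $\x_0\in\cX$ with $\|\Hm\x_0\|=R$. Let $\mathcal T\subset\mathcal L$ be the cone with apex $\Hm\x_0$ and base
\[
\mathcal D\coloneqq\{\y\in\mathcal L:\y\perp\Hm\x_0,\ \|\y\|\le\sigma a\}\;.
\]
Let $\Gm:\mathcal L\to\R^{n_t}$ be the linear map that sends $\Hm\x_0$ to $\x_0$ and agrees with the pseudoinverse of $\Hm$ on the vectors orthogonal to $\Hm\x_0$. Then $\Hm\Gm$ is the identity on $\mathcal L$. The pseudoinverse has norm $1/\sigma$, so $\Gm\mathcal D\subseteq\mathcal B_{\mathbf 0}(a)\subseteq\cX$, and convexity gives $\Gm\mathcal T\subseteq\cX$. Hence, $\X=\Gm\U$ with $\U$ uniform on $\mathcal T$ is an admissible input. For this input,
\[
h(\Y)\ge h(\Y|\Z)=h(\U)=\log\frac{R\,V_{k-1}(\sigma a)}{k}\;,
\]
which proves \eqref{eq:sandwich}.

Since $R\ge\sigma a$, we have $\liminf\theta\ge1$, and dividing \eqref{eq:sandwich} by $\log a$ gives
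\begin{equation}\label{eq:theta}
k-1+\theta-o(1)\le\frac{C(\cX,\Hm)}{\log a}\le k\theta+o(1)\;.
\end{equation}
Thus, the middle term tends to $k$ exactly when $\theta\to1$. The denominator in \eqref{eq:prelog} is $\log a+O(1)$, so the equivalence follows. The last assertion follows from $\sigma a\le R\le\|\Hm\|\,\rmax(\cX)$.
\end{IEEEproof}

\begin{remark}
In \cite[Th.\,11]{dgsp}, the limit $\min(n_r,n_t)$ is stated for arbitrary $\Hm$ and $\cX$. The proof there tacitly assumes full rank and a bounded ratio $\rmax(\cX)/\rmin(\cX)$, which is the last case of Theorem~\ref{thm:prelog}. Some restriction of each kind is necessary. For $\Hm=\mathrm{diag}(1,0)$ and $\cX=\mathcal B_{\mathbf 0}(A)$, the limit as $A\to\infty$ is $1$ rather than $2$. For $\Hm=\Id_2$ and $\cX=[-A,A]\times[-A^2,A^2]$, we have $\theta\to2$, so the limit inferior is at least $3$ by \eqref{eq:theta}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

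For invertible channel matrices and input sets of positive volume, the gap $\log\rho+\frac12\log(\pi n)$ follows from the fourth moment of the output and a comparison of the noise with a uniform ball. For nonzero matrices and convex input sets, a ball and a cone determine when the pre-log equals the rank. A natural next question is the smallest constant that can replace $\frac12\log(\pi n)$ in each dimension.

\end{document}
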